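# A Short Convergence Proof for Riemannian Diffusion Adaptation with Geodesically Non-convex Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**—Wang, Borsoi, Richard, and Sayed analyzed Riemannian diffusion adaptation for smooth, geodesically non-convex costs on manifolds of bounded curvature. We reprove their three theorems with the same assumptions and step-size ranges. Their main theorem, a bound on the time-averaged stacked gradient, follows directly from the boundedness of the local gradients. The residual obtained in this way is smaller than that of the original proof, and an example attains it. The same observation gives their theorem under the Polyak–Łojasiewicz (PL) condition. Since this residual does not vanish with the step size $\mu$, we also give a short analysis of the dynamics, based on one lemma about test functions. It recovers their agreement theorem and shows that the mean squared gradient of the global cost at the agents' iterates is $\mathcal O(1/(\mu T)+\mu)$ over $T$ iterations.

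## I. Introduction

Consider $K$ agents on a graph that seek a solution of

$$
\min_{w\in\mathcal M} f(w),\qquad f\triangleq\frac1K\sum_{k=1}^K J_k, \tag{1}
$$

where $\mathcal M$ is a Riemannian manifold. Agent $k$ sees only noisy gradients of its own cost $J_k$, which is smooth but need not be geodesically convex (g-convex). Subspace estimation and low-rank matrix completion are typical instances. In Riemannian diffusion adaptation, each agent alternates between a stochastic gradient step and a step toward its neighbors. This note concerns the analysis of that method by Wang, Borsoi, Richard, and Sayed [1], whose main result is [1, Theorem 2].

### A. Related work

**Table I.** Guarantees for intrinsic decentralized methods.

| Work | Combination step | Costs | Guarantee |
|---|---|---|---|
| [3] | one log–exp step | g-convex | steady-state error |
| [6] | one log–exp step | g-convex | regret |
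| [7] | one log–exp step | g-convex | vanishing optimality gap |
| [9] | log–exp step with gradient tracking | g-convex sum, no noise | vanishing optimality gap |
| [8] | exact Fréchet mean | g-non-convex | $\mathcal O(T^{-1/2})$ stationarity |
| [1] | one log–exp step | g-non-convex | stacked gradient, fixed residual |
| **This note** | one log–exp step | g-non-convex | the bounds of [1]; $\mathcal O(T^{-1/2})$ stationarity |

Diffusion strategies originate in the Euclidean setting [2]. The manifold version studied here appears in [3], and its combination step goes back to Riemannian consensus [4]. Chen and Sun [5] proved that this step contracts the Fréchet variance on Hadamard manifolds, and Sahinoglu and Shahrampour [6] allowed positive curvature. Diminishing step sizes are treated in [7] for g-convex costs.

The only proof of [1, Theorem 2] that we know is the original one. It combines variance contraction, a descent inequality, a Taylor expansion of composed exponential maps, and a comparison between vector transport and parallel transport.

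Two recent papers are close to our additional stationarity result. Nguyen and Uribe [8] obtain the rate $\mathcal O(T^{-1/2})$ for g-non-convex costs by means of a network potential. Their agents compute exact weighted Fréchet means, and the analysis rests on the optimality condition of those means, which a single log–exp step does not satisfy. Sahinoglu, Cai, and Shahrampour [9] analyze deterministic gradient tracking for a g-convex sum. Their Lyapunov function contains the global cost summed over the local iterates, a quantity that we also use.

### B. Contributions

First, we prove the main theorem of [1] in a few lines, with an explicit and sharp residual (Theorem 2). The PL theorem follows in the same way (Theorem 3). These proofs need neither an agreement estimate nor comparison geometry.

Second, we isolate the effect of each step on a test function (Lemma 2). Applied to a squared distance, this gives the agreement theorem of [1] (Theorem 1). That part condenses the argument of [1], [5], [6], and we claim no new idea in it.

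Third, we apply the same lemma to the costs. This gives another derivation of Theorems 2 and 3 by descent (Lemma 3), and a stationarity bound for (1) whose residual vanishes with $\mu$ (Theorem 4).

Sections II and III fix the setting. Section IV treats agreement, Section V treats convergence, Section VI gives an example, and Section VII concludes. All proofs are in the appendices.

## II. Background

We write $d$ for the geodesic distance, $\exp_x$ for the exponential map, $\nabla$ for the Riemannian gradient, and $\Gamma_y^x$ for parallel transport along the minimizing geodesic from $y$ to $x$; see [10]. Within the injectivity radius, $\|\exp_x^{-1}(y)\|=d(x,y)$, and the gradient of $d^2(\cdot,z)$ at $x$ is $-2\exp_x^{-1}(z)$.

Let $\mathcal B\subset\mathcal M$ be g-convex, meaning that any two of its points are joined by a unique minimizing geodesic, which lies in $\mathcal B$. A differentiable function $h$ has *type* $(a,b)$, where $b\ge0$, if for all $x,y\in\mathcal B$,

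$$
\frac a2\,d^2(x,y)\le h(y)-h(x)-\langle\nabla h(x),\exp_x^{-1}(y)\rangle\le\frac b2\,d^2(x,y). \tag{2}
$$

The constant $a$ may be negative.

## III. The Algorithm and Assumptions

### A. Riemannian diffusion adaptation

Given step sizes $\mu,\alpha>0$, weights $c_{\ell k}$, and stochastic gradients $\widehat{\nabla J}_k$, agent $k$ performs an adaptation step followed by a combination step:

$$
\boxed{\begin{aligned}
\phi_{k,t+1}&=\exp_{w_{k,t}}\big(-\mu\,\widehat{\nabla J}_k(w_{k,t})\big),\\
w_{k,t+1}&=\exp_{\phi_{k,t+1}}\Big(\alpha\sum_{\ell}c_{\ell k}\exp^{-1}_{\phi_{k,t+1}}(\phi_{\ell,t+1})\Big).
\end{aligned}} \tag{3}
$$

Bold letters denote configurations, as in $\mathbf w_t=(w_{1,t},\dots,w_{K,t})$. The guarantees of [1] concern the *stacked* cost and its gradient:

$$
J(\mathbf w)\triangleq\frac1K\sum_kJ_k(w_k),\qquad \|\nabla J(\mathbf w)\|^2=\frac1{K^2}\sum_k\|\nabla J_k(w_k)\|^2 .
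$$

As in [1], constants hidden by $\mathcal O(\cdot)$ may depend on the problem but not on $\mu$ or $\alpha$.

### B. Modeling conditions

We work under the hypotheses of [1].

**Assumption 1 (Graph).** The matrix $C=[c_{\ell k}]$ is nonnegative, symmetric, and doubly stochastic. The spectral radius $\lambda$ of $C-\frac1K\mathbf 1\mathbf 1^T$ is less than one.

**Assumption 2 (Manifold).** The iterates, and the geodesic segments traced by (3), stay in a compact g-convex set $\mathcal B\subset\mathcal M$ of diameter at most $B$. The sectional curvatures on $\mathcal B$ lie in $[\kappa_{\min},\kappa_{\max}]$. Moreover, $B<\operatorname{inj}(\mathcal M)$, and $B<\pi/(2\sqrt{\kappa_{\max}})$ if $\kappa_{\max}>0$. We denote by $\mathbf w^*$ a minimizer of $J$ on $\mathcal B^K$.

In particular, every step of (3) follows a minimizing geodesic. In [1], $\mathcal B$ is introduced as a subset of $\mathcal M^K$, but its bounds are applied to the points of individual agents. We have stated the assumption in the form used there. The minimality of $\mathbf w^*$ for the stacked cost is likewise used in [1, Appendix H].

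Set $\zeta_1=B\sqrt{-\kappa_{\min}}\coth(B\sqrt{-\kappa_{\min}})$ if $\kappa_{\min}<0$, and $\zeta_1=1$ otherwise. Set $\zeta_2=B\sqrt{\kappa_{\max}}\cot(B\sqrt{\kappa_{\max}})$ if $\kappa_{\max}>0$, and $\zeta_2=1$ otherwise. Then $0<\zeta_2\le1\le\zeta_1$. The following standard comparison estimates are the only results we quote. They are not needed for Theorems 2 and 3.

**Lemma 1 ([11, Lemma 5], [12, Corollary 2.1], [13]).** *Under Assumption 2, there is a constant $\rho\ge1$, depending only on $B$ and the curvature bounds, such that for all $x,y,z\in\mathcal B$,*

$$
\zeta_2\,d^2(x,y)\le d^2(y,z)-d^2(x,z)+2\langle\exp_x^{-1}(z),\exp_x^{-1}(y)\rangle\le\zeta_1\,d^2(x,y), \tag{4}
$$

$$
\|\exp_z^{-1}(x)-\exp_z^{-1}(y)\|\le\rho\,d(x,y). \tag{5}
$$

Inequality (4) says that $d^2(\cdot,z)$ has type $(2\zeta_2,2\zeta_1)$. The constant $\rho$ is written $1+C_\kappa B^2$ in [1].

**Assumption 3 (Smoothness).** Each $J_k$ is differentiable, and for all $x,y\in\mathcal B$,

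$$
\|\nabla J_k(x)-\Gamma_y^x\nabla J_k(y)\|\le L\,d(x,y). \tag{6}
$$

Integrating (6) along a geodesic shows that $J_k$ and $f$ have type $(-L,L)$. It also follows from (6) that $\|\nabla J_k(x)\|\le\|\nabla J_k(x_0)\|+LB$ for any fixed $x_0\in\mathcal B$. We may therefore choose $G>0$ with

$$
\|\nabla J_k(x)\|\le G\qquad\text{for all }k\text{ and all }x\in\mathcal B. \tag{7}
$$

In particular, each $J_k$ is $G$-Lipschitz on $\mathcal B$. Theorems 1 and 2 use (7) only at the iterates, so they also hold with the constant $G$ of [1].

**Assumption 4 (Gradient noise).** Let $\mathcal F_t$ be generated by $\mathbf w_0,\dots,\mathbf w_t$. The noise $s_{k,t+1}=\widehat{\nabla J}_k(w_{k,t})-\nabla J_k(w_{k,t})$ satisfies

$$
\mathbb E[s_{k,t+1}\mid\mathcal F_t]=0,\qquad\mathbb E[\|s_{k,t+1}\|^2\mid\mathcal F_t]\le\sigma^2. \tag{8}
$$

**Assumption 5 (Local PL condition).** There are a submanifold $\mathcal S\subset\mathcal B^K$, a local minimizer $\mathbf w^*_{\mathcal S}$ of $J$ on $\mathcal S$, and $\tau>0$ such that

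$$
J(\mathbf w)-J(\mathbf w^*_{\mathcal S})\le\tau\|\nabla J(\mathbf w)\|^2\qquad\text{for all }\mathbf w\in\mathcal S. \tag{9}
$$

## IV. Network Agreement

For $\mathbf w\in\mathcal B^K$, we measure disagreement by

$$
V(\mathbf w)\triangleq\min_{z\in\mathcal B}\sum_kd^2(w_k,z),\qquad P(\mathbf w)\triangleq\sum_{k,\ell}c_{\ell k}\,d^2(w_k,w_\ell). \tag{10}
$$

The minimizer exists by compactness and is unique because $\zeta_2>0$ in (4). We call it the *mean* of $\mathbf w$. The Fréchet variance $V_F$ of [1] minimizes over all of $\mathcal M$, so $V_F\le V$.

### A. Effect of the two steps on a test function

**Lemma 2.** *Under Assumptions 1–4, let $h$ have type $(a,b)$. If $h$ is deterministic or depends only on $\mathbf w_t$, then*

$$
\begin{aligned}
\mathbb E[h(\phi_{k,t+1})\mid\mathcal F_t]\le{}& h(w_{k,t})-\mu\langle\nabla h(w_{k,t}),\nabla J_k(w_{k,t})\rangle\\
&+\frac{b\mu^2}2\big(\|\nabla J_k(w_{k,t})\|^2+\sigma^2\big).
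\end{aligned} \tag{11}
$$

*For every realization, every such type-$(a,b)$ function (random or not), and every $t\ge1$,*

$$
\sum_kh(w_{k,t})\le\sum_kh(\phi_{k,t})-\frac\alpha2(a-b\alpha)\,P(\boldsymbol\phi_t). \tag{12}
$$

*Proof.* See Appendix A.

For a squared distance, (12) is the computation in [6, Theorem III.2] and [1, Lemma 5]. That computation does not need $a>0$, so it applies to non-convex costs as well.

### B. Agreement after sufficient iterations

For $\alpha\in(0,\zeta_2/\zeta_1)$, define

$$
\varepsilon\triangleq\frac{2(1-\lambda)\,\alpha(\zeta_2-\zeta_1\alpha)}{\rho^2},\qquad
\beta\triangleq\frac{1-\varepsilon}{\varepsilon},\qquad
D\triangleq4\beta\big(\beta G^2+\zeta_1(G^2+\sigma^2)\big). \tag{13}
$$

Then $0<\varepsilon\le2\alpha(1-\alpha)\le\frac12$ and $D=\mathcal O(\alpha^{-2}(\zeta_2-\zeta_1\alpha)^{-2})$. Let $t_o$ be the least integer $t\ge0$ with $(1-\varepsilon/2)^tB^2\le\mu^2D$.

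**Theorem 1.** *Under Assumptions 1–4, let $\alpha\in(0,\zeta_2/\zeta_1)$. For all $t\ge1$,*

$$
\mathbb EV(\mathbf w_t)\le(1-\varepsilon)\,\mathbb EV(\boldsymbol\phi_t)\le K\big[(1-\varepsilon/2)^tB^2+\mu^2D\big]. \tag{14}
$$

*Consequently, for all $t\ge t_o$,*

$$
\mathbb EV(\mathbf w_t)\le2K\mu^2D,\qquad\mathbb EV(\boldsymbol\phi_{t+1})\le4K\mu^2D. \tag{15}
$$

*Proof.* See Appendix B.

The first bound in (15) is exactly that of [1, Theorem 1], and $t_o$ is the threshold of [1, Appendix D]. Explicitly, $t_o$ is the positive part of

$$
\left\lceil\frac{2\log\mu+\log(D/B^2)}{\log(1-\varepsilon/2)}\right\rceil .
$$

Since $D\ge G^2$, for small $\mu$ we have $t_o=\mathcal O(\varepsilon^{-1}\log(1/\mu))=\mathcal O(\mu^{-1}\alpha^{-1}(\zeta_2-\zeta_1\alpha)^{-1})$.

## V. Convergence Analyses

### A. Convergence in general g-non-convex cases

The following is the main theorem of [1], with an explicit residual.

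**Theorem 2.** *Under Assumptions 1–4, let $\alpha\in(0,\zeta_2/\zeta_1)$ and $\mu\in(0,1/L]$. For all $T>t_o$,*

$$
\frac1{T-t_o}\sum_{t=t_o+1}^T\mathbb E\|\nabla J(\mathbf w_t)\|^2\le\frac{4\,\mathbb E[J(\mathbf w_{t_o+1})-J(\mathbf w^*)]}{\mu K(T-t_o)}+\frac{G^2}K. \tag{16}
$$

*In particular, the inequality holds with the residual $\mathcal O((\zeta_2-\zeta_1\alpha)^{-2})+\mathcal O(\mu)$ of [1, Theorem 2].*

*Proof.* See Appendix C.

Nothing is lost in the hidden constants. In [1, Appendix H], the residual contains $18\alpha^2\mu^{-2}K^{-2}\,\mathbb EP(\boldsymbol\phi_{t+1})$. The bound on $\mathbb EP$ supplied there by [1, Lemma 10 and Theorem 1] is at least $16\cdot2K\mu^2D$. The original residual is thus at least $576\,\alpha^2D/K$. Since $\beta\ge1/(2\varepsilon)\ge1/(4\alpha)$,

$$
\alpha\sqrt D\ge2\alpha\beta G\ge G/2. \tag{17}
$$

Hence the original residual is at least $144\,G^2/K$, for all admissible step sizes.

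The proof of Theorem 2 uses only that the iterates stay in $\mathcal B$. An inequality of this form therefore cannot certify that they approach a stationary point of (1). Section V-D provides such a guarantee.

### B. Convergence under the Riemannian PL condition

**Theorem 3.** *Under Assumptions 1–5, let $\alpha\in(0,\zeta_2/\zeta_1)$ and $0<\mu\le\min\{1/L,4\tau/K\}$. Suppose that $\mathbf w_t\in\mathcal S$ for $t\ge t_p$. Put $\underline t=\max\{t_o,t_p\}$ and $e_t=\mathbb E[J(\mathbf w_t)-J(\mathbf w^*_{\mathcal S})]$. For all $t>\underline t$,*

$$
e_t\le\Big(1-\frac{\mu K}{4\tau}\Big)^{t-\underline t}e_{\underline t}+r, \tag{18}
$$

*where $r=\tau G^2/K$ if $\mathbf w^*_{\mathcal S}$ minimizes $J$ on $\mathcal S$, and $r=\tau G^2/K+GB$ in general. In both cases $r=\mathcal O((\zeta_2-\zeta_1\alpha)^{-2})$, which gives [1, Theorem 3].*

*Proof.* See Appendix D.

### C. Descent inequalities

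To assess progress on (1), we evaluate the global cost at every agent:

$$
\bar f(\mathbf w)\triangleq\frac1K\sum_kf(w_k),\qquad N(\mathbf w)\triangleq\frac1K\sum_k\|\nabla f(w_k)\|^2 .
$$

**Lemma 3.** *Under Assumptions 1–4, let $\alpha\in(0,\zeta_2/\zeta_1)$ and $\mu\in(0,1/L]$. For all $t\ge t_o$,*

$$
\mathbb EJ(\mathbf w_{t+1})\le\mathbb EJ(\mathbf w_t)-\frac{\mu K}4\,\mathbb E\|\nabla J(\mathbf w_t)\|^2+\mu\eta, \tag{19}
$$

$$
\mathbb E\bar f(\mathbf w_{t+1})\le\mathbb E\bar f(\mathbf w_t)-\mu\,\mathbb EN(\mathbf w_t)+\mu^2R, \tag{20}
$$

*where*

$$
\eta\triangleq4G\alpha\sqrt D+\tfrac12\mu L\sigma^2,\qquad R\triangleq L\Big(6G\sqrt D+16\alpha D+\tfrac12(G^2+\sigma^2)\Big).
$$

*Proof.* See Appendix E.

Inequality (19) gives a second derivation of Theorems 2 and 3, in which the transient terms arise from descent. Summing it over $t_o<t\le T$ yields (16) with residual $4\eta/K$. Combining it with (9) gives $e_{t+1}\le(1-\frac{\mu K}{4\tau})e_t+\mu\eta$ for $t\ge\underline t$. This yields (18) with $r=4\tau\eta/K$, whatever the sign of $e_{\underline t}$.

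Here $\eta=\mathcal O((\zeta_2-\zeta_1\alpha)^{-1})+\mathcal O(\mu)$. By (17), $4\eta\le32\alpha^2D+2\mu L\sigma^2$, so these residuals are also smaller than those of [1]. In this derivation the triangle inequality replaces the expansions of [1, Lemmas 9 and 10].

### D. Stationarity for the global cost

Let $f^*=\min_{\mathcal B}f$.

**Theorem 4.** *Under the hypotheses of Lemma 3, for all $T>t_o$,*

$$
\frac1{T-t_o}\sum_{t=t_o+1}^T\mathbb EN(\mathbf w_t)\le\frac{\mathbb E\bar f(\mathbf w_{t_o+1})-f^*}{\mu(T-t_o)}+\mu R. \tag{21}
$$

*Suppose also that there are $t_1\ge t_o$ and $\tau'\ge\mu$ with $f(w_{k,t})-f^*\le\tau'\|\nabla f(w_{k,t})\|^2$ for all $k$ and all $t\ge t_1$. Then, for $t\ge t_1$,*

$$
\mathbb E\bar f(\mathbf w_t)-f^*\le\Big(1-\frac\mu{\tau'}\Big)^{t-t_1}\big(\mathbb E\bar f(\mathbf w_{t_1})-f^*\big)+\mu\tau'R. \tag{22}
$$

*Proof.* See Appendix F.

The constant $R$ does not depend on $\mu$, so both residuals vanish as $\mu\to0$. Suppose that Assumption 2 holds with one set $\mathcal B$ for all small $\mu$. Fixing $\alpha$ and taking $\mu=T^{-1/2}$ gives $t_o=\mathcal O(\log T)$. Since $\bar f-f^*\le GB$, the right side of (21) is then $\mathcal O(T^{-1/2})$.

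## VI. Example

The residual in (16) cannot be lowered in general. Take $\mathcal M=\mathbb R$, $\mathcal B=[-2,2]$, $K=2$, $c_{\ell k}=\frac12$, and $\sigma=0$. Let $J_1=Gg$ and $J_2=-Gg$, where

$$
g'(x)=\min\{1,\max\{0,2-|x|\}\},
$$

so that $L=G$. Start both agents at $0$, with $\alpha\in(0,1)$ and $\mu\le\alpha/G$. By induction, $w_{1,t}=-w_{2,t}$ and

$$
0\le\phi_{2,t+1}=w_{2,t}+\mu G\le\mu G/\alpha\le1,\qquad w_{2,t+1}=(1-\alpha)\phi_{2,t+1}.
$$

Thus $\|\nabla J(\mathbf w_t)\|^2=G^2/K$ for every $t$, however small $\mu$ is, while the first term on the right of (16) tends to zero as $T\to\infty$. Yet $f$ is constant, so every iterate solves (1). The stacked gradient here measures only the mismatch between the local costs.

## VII. Conclusion

The convergence theorems of [1] follow from the bound $\|\nabla J\|^2\le G^2/K$, and the resulting residual in the main theorem is sharp. The dynamics can be described by applying one lemma to a squared distance and to the costs. This recovers the agreement theorem and gives stationarity for the global cost with an $\mathcal O(\mu)$ residual. As in [1], confinement of the iterates to $\mathcal B$ remains an assumption.

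## Appendix A: Proof of Lemma 2

Apply the upper bound in (2) with $x=w_{k,t}$ and $\exp_x^{-1}(y)=-\mu\widehat{\nabla J}_k(x)$. By (8), the stochastic gradient has conditional mean $\nabla J_k(x)$ and conditional second moment at most $\|\nabla J_k(x)\|^2+\sigma^2$. This proves (11).

For (12), drop the time index and put $v_{k\ell}=\exp_{\phi_k}^{-1}(\phi_\ell)$. Jensen's inequality gives

$$
\sum_kd^2(\phi_k,w_k)=\alpha^2\sum_k\Big\|\sum_\ell c_{\ell k}v_{k\ell}\Big\|^2\le\alpha^2P(\boldsymbol\phi). \tag{23}
$$

Using first the upper and then the lower bound in (2),

$$
\begin{aligned}
h(w_k)-h(\phi_k)&\le\alpha\sum_\ell c_{\ell k}\langle\nabla h(\phi_k),v_{k\ell}\rangle+\frac b2d^2(\phi_k,w_k)\\
&\le\alpha\sum_\ell c_{\ell k}\Big[h(\phi_\ell)-h(\phi_k)-\frac a2d^2(\phi_k,\phi_\ell)\Big]+\frac b2d^2(\phi_k,w_k).
\end{aligned}
$$

Sum over $k$. The values of $h$ on the right cancel because $C$ is doubly stochastic, and (23) gives (12). ∎

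## Appendix B: Proof of Theorem 1

*Combination.* Let $z$ be the mean of $\boldsymbol\phi_t$ and put $u_k=\exp_z^{-1}(\phi_{k,t})$. Moving $z$ toward $\phi_{\ell,t}$ cannot decrease the sum defining $V$, so $\langle\sum_ku_k,u_\ell\rangle\le0$. Summing over $\ell$ gives $\sum_ku_k=0$. Therefore $\sum_{k,\ell}c_{\ell k}\langle u_k,u_\ell\rangle\le\lambda\sum_k\|u_k\|^2$. As in [6, Lemma III.1], inequality (5) now gives

$$
\rho^2P(\boldsymbol\phi_t)\ge\sum_{k,\ell}c_{\ell k}\|u_k-u_\ell\|^2\ge2(1-\lambda)V(\boldsymbol\phi_t).
$$

Applying (12) to $h=d^2(\cdot,z)$, we obtain

$$
V(\mathbf w_t)\le V(\boldsymbol\phi_t)-\alpha(\zeta_2-\zeta_1\alpha)P(\boldsymbol\phi_t)\le(1-\varepsilon)V(\boldsymbol\phi_t). \tag{24}
$$

*Adaptation.* Now let $z$ be the mean of $\mathbf w_t$, and apply (11) to $h=d^2(\cdot,z)$. With $d_k=d(w_{k,t},z)$, the cross term is at most $2\mu Gd_k\le d_k^2/(2\beta)+2\beta\mu^2G^2$. Summing over $k$,

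$$
\mathbb EV(\boldsymbol\phi_{t+1})\le\Big(1+\frac1{2\beta}\Big)\mathbb EV(\mathbf w_t)+K\mu^2\big(2\beta G^2+\zeta_1(G^2+\sigma^2)\big).
$$

Multiply by $1-\varepsilon=\varepsilon\beta$ and use (13):

$$
(1-\varepsilon)\,\mathbb EV(\boldsymbol\phi_{t+1})\le\Big(1-\frac\varepsilon2\Big)\mathbb EV(\mathbf w_t)+\frac\varepsilon2K\mu^2D.
$$

Together with (24) and $V(\mathbf w_0)\le KB^2$, this proves (14) by induction. Then (15) follows from the definition of $t_o$ and $1-\varepsilon\ge\frac12$. ∎

## Appendix C: Proof of Theorem 2

By (7), for every $t$ and every realization,

$$
\|\nabla J(\mathbf w_t)\|^2=\frac1{K^2}\sum_k\|\nabla J_k(w_{k,t})\|^2\le\frac{G^2}K. \tag{25}
$$

The first term on the right of (16) is nonnegative because $\mathbf w^*$ minimizes $J$. This proves (16), and indeed proves it with any nonnegative integer in place of $t_o$. Finally, $0<\zeta_2-\zeta_1\alpha<1$, so $G^2/K\le(G^2/K)(\zeta_2-\zeta_1\alpha)^{-2}$. ∎

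## Appendix D: Proof of Theorem 3

By (9) and (25), $e_t\le\tau G^2/K$. The factor multiplying $e_{\underline t}$ in (18) lies in $[0,1]$. If $\mathbf w^*_{\mathcal S}$ minimizes $J$ on $\mathcal S$, then $e_{\underline t}\ge0$. In every case $e_{\underline t}\ge-GB$, since each $J_k$ is $G$-Lipschitz on $\mathcal B$. This proves (18). The order of $r$ follows from $0<\zeta_2-\zeta_1\alpha<1$. ∎

## Appendix E: Proof of Lemma 3

The triangle inequality through the mean gives $P\le4V$. Together with the Cauchy–Schwarz inequality, it also gives

$$
\delta_t\triangleq\frac1{K^2}\sum_{k,\ell}d(w_{k,t},w_{\ell,t})\le2\sqrt{V(\mathbf w_t)/K}.
$$

Hence, by (15) and Jensen's inequality,

$$
\mathbb EP(\boldsymbol\phi_{t+1})\le16K\mu^2D,\qquad\mathbb E\delta_t\le3\mu\sqrt D. \tag{26}
$$

*Proof of (19).* Apply (11) with $h=J_k$ for agent $k$, and average over $k$. Since $\mu L\le1$,

$$
\mathbb EJ(\boldsymbol\phi_{t+1})\le\mathbb EJ(\mathbf w_t)-\frac{\mu K}2\mathbb E\|\nabla J(\mathbf w_t)\|^2+\frac{L\mu^2\sigma^2}2 .
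$$

Each $J_k$ is $G$-Lipschitz, so (23) gives

$$
J(\mathbf w_{t+1})-J(\boldsymbol\phi_{t+1})\le G\alpha\sqrt{P(\boldsymbol\phi_{t+1})/K}.
$$

By (26), the expectation of the right side is at most $4\mu G\alpha\sqrt D$. Adding the two estimates proves (19).

*Proof of (20).* Put $\psi_k=\langle\nabla f,\nabla J_k\rangle$. Apply both parts of Lemma 2 to $h=f$, which has type $(-L,L)$. Since $\alpha<1$,

$$
\mathbb E\bar f(\mathbf w_{t+1})\le\mathbb E\bar f(\mathbf w_t)-\frac\mu K\sum_k\mathbb E\psi_k(w_{k,t})+\frac{L\mu^2}2(G^2+\sigma^2)+\frac{L\alpha}K\,\mathbb EP(\boldsymbol\phi_{t+1}).
$$

Parallel transport preserves inner products, so (6) and (7) show that each $\psi_k$ is $2LG$-Lipschitz on $\mathcal B$. Also $\frac1K\sum_k\psi_k=\|\nabla f\|^2$. Thus

$$
\frac1K\sum_k\psi_k(w_{k,t})\ge\frac1{K^2}\sum_{k,\ell}\psi_k(w_{\ell,t})-2LG\,\delta_t=N(\mathbf w_t)-2LG\,\delta_t .
$$

Substituting this and (26) proves (20). ∎

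## Appendix F: Proof of Theorem 4

Summing (20) over $t_o<t\le T$ and using $\bar f\ge f^*$ gives (21). Under the additional hypothesis, $N(\mathbf w_t)\ge(\bar f(\mathbf w_t)-f^*)/\tau'$, so (20) becomes

$$
\mathbb E\bar f(\mathbf w_{t+1})-f^*\le\Big(1-\frac\mu{\tau'}\Big)\big(\mathbb E\bar f(\mathbf w_t)-f^*\big)+\mu^2R .
$$

Iterating from $t_1$ gives (22). ∎
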